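\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{as}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\trace}{trace}

\title{A Short Primal Proof of Recovery for\\ Correlation Clustering with Asymmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Correlation Clustering asks for a partition of a signed graph when the number of clusters is unknown. Majmudar and Vavasis proved that, in their Node Features Model, a semidefinite program with an $\ell_2$-norm constraint on the diagonal has an optimal solution supported exactly on the true clusters. They assume that each cluster has a nearly rank-one weight matrix and that its negative edges satisfy a combinatorial condition. Their proof uses Brouwer's theorem, a semidefiniteness criterion for signed Laplacians, and a dual certificate. We give a proof of about one page which uses none of these. It rests on one observation: at an optimum, the Gram vectors of a cluster lie in a narrow cone, so their inner products are positive. The proof shows that the combinatorial condition is unnecessary, and a short addendum shows that the optimal solution is unique.
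\end{abstract}

\section{Introduction}

Consider $n$ objects and a symmetric matrix $W$ of pairwise weights, where a positive weight indicates similarity and a negative weight dissimilarity. Correlation Clustering \cite{bbc} seeks a partition of the objects that agrees with these weights as well as possible. The problem is NP-hard, and semidefinite programming (SDP) relaxations such as that of Swamy \cite{swamy} are a standard approach to it. When $W$ comes from a generative model, one may ask whether a relaxation reveals the planted clusters. In this work, we give a simpler proof of the main theorem of Majmudar and Vavasis \cite[Theorem 4.1]{mv}, which is a guarantee of this kind.

The proof in \cite{mv}, the only earlier one we know of, has three stages. First, a nonlinear map is shown to preserve a box \cite[Lemma 4.6]{mv}, and Brouwer's theorem supplies a rank-one candidate for each cluster. Second, a dual solution is built from the candidates and the Karush--Kuhn--Tucker conditions are checked. Third, the dual slack matrix is shown to be positive semidefinite by rescaling it to a signed Laplacian and applying a separate theorem \cite[Theorem 3.4]{mv}, whose proof uses a matrix splitting and a Schur complement. The last stage needs a combinatorial hypothesis on the negative edges. However, the conclusion concerns only the \emph{signs} of the entries of a solution. We therefore start from a maximizer, which exists by compactness and needs no certificate, and determine its signs by the triangle inequality. All three stages then disappear, along with the combinatorial hypothesis. We retain from \cite{mv} the cube-root scaling suggested by the noiseless problem, but invoke no result of that paper.

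Zurek and Chen \cite{zc} analyze a trace-regularized SDP for the stochastic block model through one smaller SDP per cluster, in which they drop the non-negativity constraints and then show that these were not binding. Our reduction to single clusters follows the same plan. However, their program is different, and their analysis of a cluster is a probabilistic leave-one-out argument.

Bandeira, Boumal and Singer \cite{bbs}, working on angular synchronization, use necessary optimality conditions to get entrywise control of a maximizer that has no closed form, and then construct a dual certificate from it. We use the first half of this idea, applied to the Gram factorization of the SDP variable as in Burer and Monteiro \cite{bm}. Our device of looking at the coordinate where a ratio is largest is a classical one from Perron--Frobenius theory.

\textbf{Notation}: We write $[n] = \{1, \dots, n\}$. For a matrix $X$, the relation $X \geq 0$ is entrywise, $X \succeq 0$ means symmetric positive semidefinite, $\diag(X)$ is the vector of diagonal entries, and $X(S,S)$ is the principal submatrix indexed by $S$. We write $\langle X, Y \rangle = \trace(X^TY)$, and $\norm{\cdot}$ and $\norm{\cdot}_F$ are the Euclidean and Frobenius norms. For a positive vector $\vect{q}$, its entrywise power is $\vect{q}^{\circ a}$, and $\Diag(\vect{q})$ is the diagonal matrix with diagonal $\vect{q}$.

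\section{Problem Formulation}

\subsection{Node Features Model (NFM)}

\begin{defn}[NFM \cite{mv}]
Each node $i \in [n]$ receives a feature vector $\bm{\theta}^i$, sampled independently from a distribution on the unit simplex in $\mathbb{R}^k$. The graph $G = ([n], W)$ has weights $W_{ii} = 0$ and
\begin{equation*}
W_{ii'} = \log \frac{{\bm{\theta}^i}^T \bm{\theta}^{i'}}{1 - {\bm{\theta}^i}^T \bm{\theta}^{i'}} \qquad (i \neq i').
\end{equation*}
The clusters are the disjoint sets $V_j := \{ i : \theta^i_j > 1/2 \}$ for $j \in [k]$. A node lying in no cluster is called stray.
\end{defn}

As is implicit in \cite{mv}, the weights are taken to be finite. Everything below is deterministic, and concerns the following question.
\begin{center}
\textit{When can $V_1, \dots, V_k$ be read off from the support of an SDP solution?}
\end{center}

\subsection{Signs of the Weights in the NFM}

We need just one property of the model, observed in \cite[Section 2.2]{mv}:
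\begin{equation}\label{signs}
\begin{aligned}
W_{ii'} &\leq 0 && \text{if $i$ or $i'$ is stray,} \\
W_{ii'} &< 0 && \text{if $i$ and $i'$ lie in different clusters.}
\end{aligned}
\end{equation}
To check it, note that for $i \neq i'$ the weight $W_{ii'}$ has the sign of ${\bm{\theta}^i}^T \bm{\theta}^{i'} - 1/2$. If $i$ is stray, then ${\bm{\theta}^i}^T \bm{\theta}^{i'} \leq \max_j \theta^i_j \leq 1/2$. If $i \in V_j$ and $i'$ lies in another cluster, then $x := \theta^i_j > 1/2 > \theta^{i'}_j =: y$, and so
\begin{equation*}
{\bm{\theta}^i}^T \bm{\theta}^{i'} \leq xy + (1-x)(1-y) = \tfrac12 + 2\left(x - \tfrac12\right)\left(y - \tfrac12\right) < \tfrac12 .
\end{equation*}
Inside a cluster both signs may occur. This is the asymmetric noise.

\section{\texorpdfstring{$\ell_2$}{l2}-norm-diag Recovery}

The $\ell_2$\texttt{-norm-diag} algorithm of \cite{mv} is based on the program
\begin{equation}\label{p-nd}\tag{P-ND}
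\max_X \ \langle W, X \rangle \quad \text{s.t.} \quad X \geq 0, \quad X \succeq 0, \quad \norm{\diag(X)} \leq 1.
\end{equation}

\subsection{Theoretical Guarantees}

We first record the hypothesis that \cite{mv} places on the weight matrix $A \in \mathbb{R}^{m \times m}$ of each cluster.

\begin{as}[{\cite[Assumption 4.1]{mv}}]\label{as-mv}
We have $A = \vect{q}\vect{q}^T - D + N$, where:
\begin{enumerate}
\item $\vect{q}$ is positive and $q_i^{4/3} \leq \norm{\vect{q}^{\circ 2/3}}^2/45$ for all $i$.
\item If $U$ denotes the set of endpoints of negative edges, then some $S \subseteq [m] \setminus U$ satisfies
\begin{equation*}
|S|\, q_s^{1/3} A_{us} \geq -6 \sum_{u' : A_{uu'} < 0} q_{u'}^{1/3} A_{uu'} \qquad \text{for all } u \in U,\ s \in S.
\end{equation*}
\item $N$ is symmetric with zero diagonal, and its rows $\vect{n}^i$ obey
$\norm{\vect{n}^i} \leq q_i \norm{\vect{q}^{\circ 2/3}}^2 / (45 \norm{\vect{q}^{\circ 1/3}})$.
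\item $D = \Diag(\vect{q}^{\circ 2})$.
\end{enumerate}
\end{as}

We use only the following consequence of it.

\begin{as}\label{as-row}
The matrix $A$ is symmetric, and $A = \vect{q}\vect{q}^T + R$ for a positive vector $\vect{q}$ such that, with $\vect{p} := \vect{q}^{\circ 1/3}$ and $b := \vect{q}^T\vect{p} = \sum_i p_i^4$,
\begin{equation}\label{row}
\sum_{l} |R_{il}|\, p_l \leq \frac{b\, q_i}{5} \qquad \text{for all } i \in [m].
\end{equation}
\end{as}

Assumption \ref{as-mv} implies Assumption \ref{as-row}. Indeed, $R = N - D$ and $b = \norm{\vect{q}^{\circ 2/3}}^2$, so conditions 1, 3, 4 and the Cauchy--Schwarz inequality give
\begin{equation*}
\sum_l |R_{il}|\, p_l \leq q_i \cdot q_i^{4/3} + \norm{\vect{n}^i} \norm{\vect{p}} \leq \frac{b\, q_i}{45} + \frac{b\, q_i}{45}.
\end{equation*}
Hence the next theorem contains \cite[Theorem 4.1]{mv}. It also shows that condition 2 may be deleted and that $45$ may be replaced by $10$.

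\begin{theorem}\label{main}
Let $G = ([n], W)$ be an NFM graph in which $W(V_j, V_j)$ satisfies Assumption \ref{as-row} for every non-empty cluster $V_j$. Then (\ref{p-nd}) has an optimal solution $X^*$ such that $X^*_{ii'} > 0$ exactly when $i$ and $i'$ lie in a common cluster.
\end{theorem}

The following supplement plays no part in the proof of Theorem \ref{main}. It shows that our argument also yields the rank-one blocks constructed in \cite{mv}, and that there is no other optimal solution.

\begin{theorem}\label{unique}
In the setting of Theorem \ref{main}, suppose that some cluster is non-empty. Then $X^*$ is the only optimal solution of (\ref{p-nd}), and $X^*(V_j, V_j)$ has rank one for every non-empty $V_j$.
\end{theorem}

When negative edges are present, the argument in \cite{mv} divides by $|S|$, so the set $S$ in condition 2 is meant to be non-empty. With this reading, condition 2 does not follow from the other three.

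\begin{example}
Let $m \geq 8100$ be even, let $\vect{q}$ be the all-ones vector, let $D = I$, and let $N$ be $-2$ times the adjacency matrix of a perfect matching on $[m]$. Conditions 1, 3 and 4 hold, since $1 \leq m/45$ and $2 \leq \sqrt{m}/45$. But every node meets an edge of weight $-1$, so no non-empty $S$ exists.
\end{example}

\subsection{Proofs}

The norm constraint in (\ref{p-nd}) couples the clusters, so we replace it by a penalty, which does not. For a symmetric matrix $A$, define
\begin{equation*}
F_A(X) := 2 \langle A, X \rangle - \norm{\diag(X)}^2 .
\end{equation*}

\begin{lemma}\label{cone}
If $A$ satisfies Assumption \ref{as-row}, then $F_A$ attains its maximum over $\{X : X \succeq 0\}$, and every maximizer has only positive entries.
\end{lemma}

\begin{proof}
For $X \succeq 0$ we have $\norm{X}_F \leq \trace(X) \leq \sqrt{m}\, \norm{\diag(X)}$. Thus $F_A(X) \to -\infty$ as $\norm{X}_F \to \infty$ within this closed cone, and a maximizer exists. Let $X$ be any maximizer. Write $X_{il} = \vect{v}_i^T \vect{v}_l$ with $\vect{v}_1, \dots, \vect{v}_m \in \mathbb{R}^m$, and put
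\begin{equation*}
\mu := \max_i \frac{\norm{\vect{v}_i}}{p_i}.
\end{equation*}
We perturb $X$ in two ways.

First, $X + t\, \vect{p}\vect{p}^T \succeq 0$ for $t \geq 0$, so the derivative of $F_A(X + t\, \vect{p}\vect{p}^T)$ at $t = 0$ is non-positive. This derivative is $2\vect{p}^T A \vect{p} - 2\sum_i X_{ii}\, p_i^2$. Together with (\ref{row}), this gives
\begin{equation*}
\mu^2 b \ \geq\ \sum_i X_{ii}\, p_i^2 \ \geq\ \vect{p}^T A \vect{p} \ =\ b^2 + \vect{p}^T R\, \vect{p} \ \geq\ b^2 - \sum_i p_i \frac{b\, q_i}{5} \ =\ \frac{4b^2}{5},
\end{equation*}
and therefore
\begin{equation}\label{mu}
0 < b/5 \leq \mu^2/4 .
\end{equation}

Second, every Gram matrix is positive semidefinite, so the vectors $\vect{v}_i$ maximize the polynomial $2\sum_{i,l} A_{il}\, \vect{v}_i^T \vect{v}_l - \sum_i \norm{\vect{v}_i}^4$ without constraints. Its gradient vanishes, that is, $\norm{\vect{v}_i}^2 \vect{v}_i = \sum_l A_{il} \vect{v}_l$ for all $i$. Substituting $A_{il} = q_i q_l + R_{il}$ and dividing by $q_i$, we get
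\begin{equation}\label{stat}
\frac{\norm{\vect{v}_i}^2}{q_i}\, \vect{v}_i = \vect{z} + \vect{d}_i, \qquad \text{where} \quad \vect{z} := \sum_l q_l \vect{v}_l, \quad \vect{d}_i := \frac{1}{q_i} \sum_l R_{il} \vect{v}_l .
\end{equation}

We compare the common term $\vect{z}$ with the errors $\vect{d}_i$. Since $\norm{\vect{v}_l} \leq \mu p_l$, (\ref{row}) and (\ref{mu}) give $\norm{\vect{d}_i} \leq \mu b/5 \leq \mu^3/4$ for every $i$. At an index attaining $\mu$, the left side of (\ref{stat}) has norm $\mu^3$, because $q_i = p_i^3$. Hence $\norm{\vect{z}} \geq 3\mu^3/4 > 0$, and $\norm{\vect{d}_i} \leq \norm{\vect{z}}/3$ for every $i$. Taking the inner product of equations (\ref{stat}) for any two indices $i$ and $l$, possibly equal, we obtain
\begin{equation*}
\frac{X_{ii} X_{ll}}{q_i q_l}\, X_{il} = (\vect{z} + \vect{d}_i)^T (\vect{z} + \vect{d}_l) \geq \left(1 - \frac23 - \frac19\right) \norm{\vect{z}}^2 > 0 .
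\end{equation*}
Thus $X_{il} > 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If all nodes are stray, then $W \leq 0$ and $X^* = 0$ is optimal. Otherwise, let $j$ range over the non-empty clusters, put $W_j := W(V_j, V_j)$, and let $X_j$ be a maximizer of $F_{W_j}$ given by Lemma \ref{cone}. Let $\hat{X}$ be the $n \times n$ matrix with $\hat{X}(V_j, V_j) = X_j$ and zeros elsewhere. Set $\lambda := \norm{\diag(\hat{X})} > 0$ and $X^* := \hat{X}/\lambda$. By the lemma, $X^*$ is feasible for (\ref{p-nd}) and has the required support.

For any feasible $Y$, we have
\begin{equation}\label{chain}
\begin{aligned}
2\lambda \langle W, Y \rangle - \lambda^2
&\leq F_W(\lambda Y) && (\text{using } \norm{\diag(Y)} \leq 1) \\
&\leq \textstyle\sum_j F_{W_j}\big(\lambda Y(V_j, V_j)\big) && (\text{using (\ref{signs}) and } Y \geq 0) \\
&\leq \textstyle\sum_j F_{W_j}(X_j) && (\text{using the choice of } X_j) \\
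&= 2\lambda \langle W, X^* \rangle - \lambda^2. && (\text{using the definitions of } X^*, \lambda)
\end{aligned}
\end{equation}
The second line discards only non-positive terms, namely $2\lambda W_{ii'} Y_{ii'}$ for $i, i'$ in no common cluster and $-\lambda^2 Y_{ii}^2$ for stray $i$. Hence $X^*$ is optimal.
\end{proof}

This completes the proof of the theorem of Majmudar and Vavasis. We turn to the supplement.

\begin{proof}[Proof of Theorem \ref{unique}]
We first show that the maximizer in Lemma \ref{cone} has rank one and is unique, keeping the notation of that proof. By (\ref{stat}), $(\norm{\vect{v}_i}/p_i)^3 \geq \norm{\vect{z}} - \norm{\vect{d}_i} \geq \mu^3/2$, so $X_{ii} \geq \mu^2 p_i^2/2$ for all $i$. Let $\vect{y}_l$ be the component of $\vect{v}_l$ orthogonal to $\vect{z}$. Projecting (\ref{stat}) gives $X_{ii}\, \vect{y}_i = \sum_l R_{il} \vect{y}_l$. At an index $i$ attaining $\nu := \max_l \norm{\vect{y}_l}/p_l$, (\ref{row}) and (\ref{mu}) yield
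\begin{equation*}
\frac{\nu \mu^2 q_i}{2} \leq X_{ii} \norm{\vect{y}_i} \leq \frac{\nu\, b\, q_i}{5} \leq \frac{\nu \mu^2 q_i}{4}.
\end{equation*}
Thus $\nu = 0$, all $\vect{v}_i$ are parallel to $\vect{z}$, and $X$ has rank one. Since its entries are positive, $X_{il} = \sqrt{X_{ii} X_{ll}}$, so a maximizer is determined by its diagonal. Any two maximizers $X, X'$ have the same diagonal, because
\begin{equation*}
F_A\left(\frac{X + X'}{2}\right) = \frac{F_A(X) + F_A(X')}{2} + \frac{\norm{\diag(X - X')}^2}{4}.
\end{equation*}
Hence $X = X'$.

Now let $Y$ be optimal for (\ref{p-nd}), so that equality holds throughout (\ref{chain}). Equality in the third line forces $\lambda Y(V_j, V_j) = X_j$ for each $j$. Equality in the second line forces $Y_{ii'} = 0$ between different clusters, by the strict inequality in (\ref{signs}). It also forces $Y_{ii} = 0$ for each stray $i$, and then row and column $i$ vanish since $Y \succeq 0$. Therefore $Y = X^*$.
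\end{proof}

\section{Conclusions}

The recovery theorem for (\ref{p-nd}) follows from two facts. The penalized objective splits over the clusters, and within a cluster the Gram vectors of a maximizer all point close to one direction. This argument replaces the four conditions of \cite{mv} by the single row bound (\ref{row}), and it extends to a proof of uniqueness. Like the theorem it reproves, it is a deterministic statement about the SDP. It does not address the rounding step of the algorithm, or the conjectures in \cite{mv} about Dirichlet-distributed features.

\begin{thebibliography}{9}

\bibitem{bbs}
A.~S. Bandeira, N.~Boumal, and A.~Singer.
Tightness of the maximum likelihood semidefinite relaxation for angular synchronization.
\emph{Mathematical Programming}, 163:145--167, 2017. arXiv:1411.3272.

\bibitem{bbc}
N.~Bansal, A.~Blum, and S.~Chawla.
Correlation clustering.
\emph{Machine Learning}, 56:89--113, 2004.

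\bibitem{bm}
S.~Burer and R.~D.~C. Monteiro.
A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization.
\emph{Mathematical Programming}, 95:329--357, 2003.

\bibitem{mv}
J.~Majmudar and S.~Vavasis.
Robust correlation clustering with asymmetric noise.
arXiv:2110.08385, 2021.

\bibitem{swamy}
C.~Swamy.
Correlation clustering: maximizing agreements via semidefinite programming.
In \emph{Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms}, pages 526--527, 2004.

\bibitem{zc}
M.~Zurek and Y.~Chen.
Gap-free clustering: sensitivity and robustness of SDP.
arXiv:2308.15642, 2023.

\end{thebibliography}

\end{document}
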